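# RashomonRisk: Counting and Sampling Risk Scores at Nearly the Rounding Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

*Risk scores* are sparse logistic models with integer points. Their users want to choose among all scores whose loss is within a tolerance of the best, a collection known as the Rashomon set. Existing fast methods return a pool of such scores, with no guarantee that the pool is representative. We show that, for a fixed multiplier $m$ and any dataset with $p$ features in $[-1,1]$, this set can be approximately counted and almost uniformly sampled once the tolerance is large enough. For scores with at most $k$ nonzero points of size at most $C$, a tolerance of order $kC^2\ln^5N/m^2$ suffices. Without the sparsity constraint, order $p\ln^5N/m^2$ suffices. Here $N$ bounds $p$, $m$ and the coefficients, these two thresholds are assumed to be at most 1, and the running time is polynomial in $N$, the input length and the inverse accuracy. No assumption is made on the labels or on correlations between features. Unless NP = RP, both thresholds are optimal up to logarithmic factors. The second needs at least one logarithmic factor, although rounding finds a single score within $O(p/m^2)$.

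## 1 Introduction

A *risk score* asks its user to add a few integer points and look up a probability. Such models are standard in medicine and criminal justice. Training loss is rarely the only consideration in choosing one, and many quite different scores may fit the data equally well. The set of all near-optimal models is called the *Rashomon set* [7].

FasterRisk, by Liu, Zhong, Li, Seltzer and Rudin [20], was designed with this in mind. It finds a sparse real-valued model, swaps single features to form a pool, scales each member by a multiplier, and rounds. Its theorem bounds the loss caused by rounding one model. That leaves open how the pool relates to the whole Rashomon set. How many good scores are there? What fraction use a given feature, or call a given patient high-risk? Answering these questions takes a counting algorithm and a uniform sampler.

A natural idea is to sample a good real-valued model and round it. This works when the set of good models is much wider than a lattice cell. With correlated features, such as the threshold indicators used in risk scores, the set can be too thin to contain a single cell. A sparsity constraint also makes it nonconvex.

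We instead run a Markov chain directly on integer scores. The analysis has three steps. (1) On any integer box, the Gibbs distribution of the logistic loss mixes rapidly when the curvature along each single coordinate is polylogarithmically small, however large it is in other directions. (2) A random matching between the supports of two independent scores extends this to a hard sparsity constraint. (3) Rapid mixing forces some temperature to put substantial mass near the boundary of the Rashomon set, so rejection sampling gives uniform scores.

**Contributions**: We give a polynomial-time counting and sampling algorithm for the feasible set and exact loss of FasterRisk, at a fixed multiplier and above the tolerances stated in the abstract (Theorem 3.1). It rests on a spectral gap for logistic models on integer boxes with small coordinatewise curvature (Theorem 3.2). We also show that the tolerances are optimal up to logarithmic factors unless NP = RP (Theorems 4.1 and 4.2). The results are asymptotic and their constants are large.

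## 2 Related Work

*Optimization-based approaches:* RiskSLIM [27] finds one optimal score by branch-and-cut. Langlade et al. [19] use integer programming to find extreme members of Rashomon sets of scoring systems. Rashomon sets have been enumerated for decision trees [28], sampled for rule sets [9], and approximated by ellipsoids for real-valued additive models [30]. We know of no earlier polynomial-time guarantee for counting or sampling integer risk scores at tolerances near the rounding error.

*Lattice sampling methods:* Kannan and Vempala [18] sample lattice points from polytopes containing a ball of radius roughly the dimension. Classical grid walks for log-concave densities [3, 12] need the density to vary little across a cell. Discrete Gaussians can be sampled at width roughly $\sqrt{\ln p}$ times the basis length [13]. That is the closest classical analogue of our threshold, but it concerns quadratic losses without box or sparsity constraints. Ertekin and Rudin [11] sample scoring systems from a Bayesian posterior.

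*Spin systems:* Spectral conditions for rapid mixing [5, 10] involve the largest curvature in any direction, which can be $p$ times the coordinatewise curvature. Mikulincer and Sohn [22] allow one large eigenvalue of the convex sign. Guo, Spielman and Zhang [16] use an Ising model for vector balancing and prove spectral gap bounds for Glauber dynamics. Barvinok [4] counts 0-1 vectors with quadratic penalties under sparseness conditions. These results concern pairwise interactions. Our quadratic step, Lemma A.3, is close to them in spirit, and we claim no priority for its two-valued case. Chen and Wang [8] prove discrete Brascamp–Lieb inequalities under local curvature conditions.

*Borrowed techniques:* We use duplicate variables [14], the local-to-global argument for spectral independence [1, 2], decomposition by an auxiliary Gaussian [5], the Pólya–Gamma identity [24], and Poisson auxiliary variables as in [29]. Random matchings are a standard device on slices of the cube. Theorem 4.1 exploits the fact that the number of lattice points in a ball depends strongly on its center [21].

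## 3 Methodology

Let the data be $(x_i,y_i)_{i=1}^n$, with features $x_{i1},\dots,x_{ip}\in[-1,1]$, constant feature $x_{i0}=1$, and labels $y_i=\pm1$. Put $\ell(t)=\ln(1+e^t)$. Given a multiplier $m>0$ and nonempty integer intervals $I_0,\dots,I_p$, define

$$L(w)=\frac1n\sum_{i=1}^n\ell\Big(-\frac{y_i\,x_i^Tw}{m}\Big),\qquad \Omega_k=\{w\in I_0\times\dots\times I_p:\ \|w\|_0\le k\},$$

where $\|w\|_0$ does not count the intercept $w_0$. Minimizing $L$ over $\Omega_k$ is the problem of [20], with the multiplier fixed and the intercept bounded. Let $L^*$ be the minimum. The Rashomon set at level $\tau$ is

$$\mathcal R=\{w\in\Omega_k:\ L(w)\le\tau\}.$$

Let $N\ge2$ bound $p$, $m$ and the absolute values of all interval endpoints.

Rounding gives a benchmark for the tolerance $\tau-L^*$. Since $\ell''\le1/4$, independent unbiased rounding of a real point in the box raises its expected loss by at most

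$$(p+1)/(32m^2).\tag{1}$$

**Theorem 3.1.** *There is an absolute constant $A$ for which the following holds. Consider either setting:*

*(a) $k=p$, the intervals are arbitrary, and $\epsilon=A\,p\ln^5N/m^2$;*

*(b) $1\le k\le p$, $\ 1\le C\le N$, $\ 0\in I_j\subseteq[-C,C]$ for $j\ge1$, and $\epsilon=A\,kC^2\ln^5N/m^2$.*

*Suppose $\epsilon\le1$ and $\tau\ge L^*+\epsilon$. For every $\delta\in(0,1)$, a randomized algorithm samples within total variation distance $\delta$ of the uniform distribution on $\mathcal R$. It also estimates $|\mathcal R|$ within a factor $1\pm\delta$ with probability $1-\delta$. Its running time is polynomial in the input length, $N$ and $1/\delta$.*

The algorithm does not need to know $L^*$. We treat evaluations of $L$ as exact; Appendix B discusses finite precision.

> **Algorithm 1** RashomonRisk
>
> **Input:** data, multiplier $m$, intervals $I_j$, sparsity $k$, level $\tau$.
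> **Output:** a nearly uniform element of $\mathcal R$.
>
> 1. Set $\beta_{\max}=10k\ln N/\epsilon$.
> 2. Draw $\beta$ uniformly from the multiples of $N^{-3}$ in $[0,\beta_{\max}]$.
> 3. Run the lazy Metropolis chain for $e^{-\beta L}$ on $\Omega_k$ for polynomially many steps. Each step proposes uniform new values for two random coordinates. Call the result $w$.
> 4. If $L(w)\le\tau$, return $w$ with probability $e^{-\beta(\tau-L(w))}$. If nothing is returned, go to Step 2.

### 3.1 Rapid Mixing on an Integer Box

For a positive weight $\pi$ on a finite set of vectors, put

$$\mathcal V(F)=\min_{a\in\mathbb R}\sum_z\pi(z)(F(z)-a)^2,\qquad \mathcal E_q(F)=\sum_{\{z,z'\}}\min(\pi(z),\pi(z'))\,(F(z)-F(z'))^2.$$

The second sum is over pairs that differ in at most $q$ coordinates. An inequality $\mathcal V\le P\,\mathcal E_q$ does not depend on the normalization of $\pi$. It says that a Metropolis chain with symmetric proposals, which proposes each such neighbor with probability at least $\rho$, has spectral gap at least $\rho/P$.

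**Theorem 3.2.** *There are absolute constants $c_0,M_0>0$ for which the following holds. Let $M\ge M_0$ and $d\le M$. On a product of $d$ integer intervals inside $[-M,M]$, let*

$$\pi(z)=\exp\Big(-\sum_ic_i\,\ell(a_i^Tz+s_i)-\sum_jh_j(z_j)\Big),$$

*where $c_i\ge0$, $|s_i|\le M^2$, and each $h_j$ is convex. Suppose $\|a_i\|_\infty\le\alpha$ and $\sum_ic_i\le\beta$, where $1\le\beta\le M$ and $\alpha^2\beta\le c_0/\ln^4M$. Then $\mathcal V\le2M^4\mathcal E_1$.*

The proof is in Appendix A. It takes two independent samples and conditions on their midpoint. Up to negligible error, the logistic weight of their difference is a positive mixture of Gaussian-smoothed boxes. This reduces the required variance bounds to quadratic losses, which we handle by Fourier analysis.

### 3.2 Adding the Sparsity Constraint

**Theorem 3.3.** *In either setting of Theorem 3.1, with $\epsilon\le1$ and $0\le\beta\le\beta_{\max}$, the weight $e^{-\beta L}$ on $\Omega_k$ satisfies $\mathcal V\le N^{O(1)}\mathcal E_2$.*

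Take two scores with exactly $k$ features, and match the features used only by the first with those used only by the second. Exchanging a matched pair preserves sparsity. The choices of which pairs to exchange form a logistic model on a cube, to which Theorem 3.2 applies. Details are in Appendix B.

### 3.3 From Gibbs Distributions to the Rashomon Set

Step 4 of Algorithm 1 cancels the Gibbs weight, so an accepted score is uniform on $\mathcal R$. Appendix B applies Theorem 3.3 to the indicator of $\mathcal R$ to show that acceptance has probability $N^{-O(1)}$.

**Note.** *The sets covered by Theorem 3.1 can be very thin.* Suppose all features equal 1, the labels are balanced, and the box contains the origin. At the tolerance in (a), good models have $|\sum_jw_j|=O(\sqrt p\,\ln^{5/2}N)$. This sum varies by at least $p$ across one lattice cell.

## 4 Lower Bounds

We address two questions: (1) Can we count at the tolerance at which rounding finds one score? (§4.1) (2) Is the factor $kC^2$ needed under sparsity? (§4.2) Both proofs are in Appendix C.

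### 4.1 Counting Is Harder Than Rounding

**Theorem 4.1.** *There is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $|\mathcal R|$ within a factor $e^{\sqrt p/10}$ on all inputs with $k=p$, $N=p^{O(1)}$ and $\tau\ge L^*+c\,p\ln p/m^2$.*

For large $p$, convex optimization and (1) find members of these sets in polynomial time.

### 4.2 The Sparse Tolerance

**Theorem 4.2.** *There is $c>0$ such that, for every integer $C\ge1$, unless NP = RP, no randomized polynomial-time algorithm finds a member of $\mathcal R$ on all inputs with $I_1=\dots=I_p=[-C,C]$, $N=(pC)^{O(1)}$ and $\tau\ge L^*+c\,kC^2/m^2$.*

## 5 Conclusion

For bounded features and a fixed multiplier, the Rashomon set of risk scores becomes tractable at tolerance $p/m^2$ on a box and $kC^2/m^2$ under sparsity, up to logarithmic factors. Above these thresholds, averages over all good scores, such as feature frequencies or individual predicted risks, can be estimated to any inverse-polynomial additive error.

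## References

[1] V. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. STOC 2020.

[2] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.

[3] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.

[4] A. Barvinok. Smoothed counting of 0-1 points in polyhedra. arXiv:2103.05488.

[5] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[6] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[7] L. Breiman. Statistical modeling: the two cultures. Statist. Sci., 2001.

[8] Z. Chen, S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

[9] M. Ciaperoni, H. Xiao, A. Gionis. Efficient exploration of the Rashomon set of rule set models. arXiv:2406.03059.

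[10] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. Probab. Theory Relat. Fields, 2022.

[11] Ş. Ertekin, C. Rudin. A Bayesian approach to learning scoring systems. Big Data, 2015.

[12] A. Frieze, R. Kannan, N. Polson. Sampling from log-concave distributions. Ann. Appl. Probab., 1994.

[13] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.

[14] J. Ginibre. General formulation of Griffiths' inequalities. Comm. Math. Phys., 1970.

[15] M. Garey, D. Johnson. Computers and Intractability. Freeman, 1979.

[16] H. Guo, D. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

[17] M. Jerrum, A. Sinclair. Polynomial-time approximation algorithms for the Ising model. SIAM J. Comput., 1993.

[18] R. Kannan, S. Vempala. Sampling lattice points. STOC 1997.

[19] L. Langlade et al. Fairness and sparsity within Rashomon sets. arXiv:2502.05286.

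[20] J. Liu, C. Zhong, B. Li, M. Seltzer, C. Rudin. FasterRisk: fast and accurate interpretable risk scores. NeurIPS 2022.

[21] J. Mazo, A. Odlyzko. Lattice points in high-dimensional spheres. Monatsh. Math., 1990.

[22] D. Mikulincer, Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

[23] E. Petrank. The hardness of approximation: gap location. Comput. Complexity, 1994.

[24] N. Polson, J. Scott, J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. JASA, 2013.

[25] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.

[26] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. Far East J. Theor. Stat., 2014.

[27] B. Ustun, C. Rudin. Learning optimized risk scores. JMLR, 2019.

[28] R. Xin et al. Exploring the whole Rashomon set of sparse decision trees. NeurIPS 2022.

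[29] R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS 2019.

[30] C. Zhong et al. Exploring and interacting with the set of good sparse generalized additive models. NeurIPS 2023.

## A Spectral Gap on an Integer Box, Theorem 3.2

Throughout, $M$ is large and $d\le M$. Put $\Lambda=100\ln M$ and $\eta=e^{-\Lambda/2}=M^{-50}$. We choose $c_0$ so that the hypothesis reads

$$\alpha^2\beta\le1/(400\Lambda^4).\tag{2}$$

Let $\xi$ have the standard Gaussian law $\gamma$, and let $|\cdot|$ be the Euclidean norm. We use three classical results.

- *Prékopa* [25]: marginals of log-concave functions are log-concave.
- *Royen* [26]: $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for origin-symmetric convex sets.
- *Brascamp–Lieb* [6]: for a density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2W)^{-1}\nabla f]$.

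A positive weight $\nu$ on a finite progression of step 1 is *$\lambda$-concave* if $\ln\nu(x)+\lambda x^2/2$ is concave along the progression.

We use the following *duplication* twice. Let $z,z'$ be independent with the same law, and put $S=(z+z')/2$ and $D=(z-z')/2$. For any $F$, the function $\tilde F(D)=\frac12(F(S+D)-F(S-D))$ is odd, and

$$\operatorname{Var}F=2\,\mathbb E\tilde F^2.\tag{3}$$

Given $S$, each $D_j$ ranges over a symmetric progression in $\mathbb Z$ or $\mathbb Z+\frac12$. A $\lambda$-concave factor $\nu_j(z_j)$ becomes the even, $2\lambda$-concave factor $\nu_j(S_j+D_j)\nu_j(S_j-D_j)$.

### A.1 Products of Cosines

The Fourier integrals below can be exponentially small, so we need to localize them with small *relative* error.

**Lemma A.1.** *Let $B$ have columns $b_j$, and put $\theta_j=b_j^T\xi$. Let $K$ be a symmetric convex set of positive measure on which every $|\theta_j|\le0.1$. Then*

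$$\mathbb E\prod_j|\cos\theta_j|\le\gamma(K)^{-2}\,\mathbb E\Big[1_K\prod_j\cos\theta_j\Big].$$

*Proof.* In this proof $\pi$ is the usual constant. Let $\cos_+$ equal $\cos$ on $(-\pi/2,\pi/2)$ and 0 elsewhere. Since $(\ln\cos)''\le-1$, we can write $\cos_+t=e^{-t^2/2}\kappa(t)$ with $\kappa$ even and log-concave. The left side equals $\sum_{z\in\mathbb Z^d}U(z)$, where

$$U(z)=\mathbb E\prod_j\cos_+(\theta_j-\pi z_j).$$

Consider only $z$ with $U(z)>0$. Let $\xi_z$ be the barycenter of the measure $\prod_j\cos_+(\theta_j-\pi z_j)\,d\gamma$, and put $r_z=B^T\xi_z-\pi z$. Then $\|r_z\|_\infty\le\pi/2$. Substituting $\xi=\xi_z+y$ gives

$$U(z)=e^{-|\xi_z|^2/2-|r_z|^2/2}\,G(\xi_z+Br_z,\ r_z),$$

where

$$G(v,r)=\int e^{-v^Ty-|B^Ty|^2/2}\prod_j\kappa(b_j^Ty+r_j)\,d\gamma(y).$$

The function $G(\cdot,r_z)$ is convex. Its gradient vanishes at $\xi_z+Br_z$, because $\xi_z$ is the barycenter, so its value there is at most $G(0,r_z)$. The function $G(0,\cdot)$ is even and, by Prékopa, log-concave. Thus $G(0,r_z)\le G(0,0)=U(0)$.

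Symmetry of $K$ gives $e^{-|\xi_z|^2/2}\gamma(K)\le\gamma(\xi_z+K)$. Therefore

$$\sum_zU(z)\le\frac{U(0)}{\gamma(K)}\,\mathbb E\sum_z1[\xi\in\xi_z+K]\,e^{-|r_z|^2/2}.$$

Fix $\xi$. A contributing $z$ satisfies $|\theta_j-\pi z_j-r_{z,j}|\le0.1$, so $|\theta_j-\pi z_j|\le\pi/2+0.1$. This leaves at most two choices of $z_j$. When it leaves two, either choice has $|r_{z,j}|\ge\pi/2-0.2$, and so $e^{-r_{z,j}^2/2}<1/2$. Hence the inner sum is at most 1.

Finally, Royen's inequality applied to the level sets of $\prod_j\cos_+\theta_j$ gives $\gamma(K)U(0)\le\mathbb E[1_K\prod_j\cos\theta_j]$. ∎

### A.2 Quadratic Losses

**Lemma A.2.** *Let $X$ have an even, $(4/\Lambda)$-concave law $\nu$, and put $\phi(\theta)=\mathbb E\cos\theta X$. Let $\phi^\circ$ be the same function for $X$ conditioned on $|X|\le\Lambda$. Then $|\phi-\phi^\circ|\le\eta$ and $\mathbb E[X^2e^{X^2/\Lambda}]\le\Lambda$. For $|\theta|\le1/(10\Lambda)$,*

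$$\phi(\theta)\ge0.99,\qquad-(\ln\phi)''(\theta)\le\Lambda/4+\eta.$$

*Proof.* Let $\nu_\star\propto e^{-2x^2/\Lambda}$ on the whole coset of $\mathbb Z$ that contains the support of $\nu$. The ratio $\nu/\nu_\star$ is nonincreasing in $|x|$. By Chebyshev's association inequality, increasing functions of $|X|$ have no larger mean under $\nu$ than under $\nu_\star$.

Under $\nu_\star$, the stated moment is $(2^{-1/2}+o(1))\Lambda$. Under either law, conditioning on $|X|\le\Lambda$ changes the characteristic function and its first two derivatives by at most $\Lambda^{O(1)}e^{-2\Lambda}$. Since $\cos0.1>0.995$, only the last inequality remains.

Let $\mathbb E^*$ refer to the law proportional to $\nu(x)\cos(\theta x)1[|x|\le\Lambda]$. Then

$$-(\ln\phi^\circ)''(\theta)=\mathbb E^*X^2+\big(\mathbb E^*[X\tan(|\theta|X)]\big)^2.$$

Both integrands are nonnegative and increasing in $|X|$, so replacing $\nu$ by $\nu_\star$ can only increase the right side. By Poisson summation, the characteristic function of $\nu_\star$ and its first two derivatives are within $e^{-2\Lambda}$ of those of $e^{-\Lambda\theta^2/8}$ on this range. The total error is $\Lambda^{O(1)}e^{-2\Lambda}\le\eta$. ∎

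**Lemma A.3.** *Let $\mu(z)\propto e^{-|Bz-t|^2/2}\prod_j\nu_j(z_j)$, where each $\nu_j$ is $(2/\Lambda)$-concave and each column satisfies $|b_j|^2\le1/(200\Lambda^3)$. Put $\eta_1=M^{-45}$. For all vectors $u,v$ and functions $f_j=f_j(z_j)$,*

$$\operatorname{Var}\Big(u^TBz+\sum_jf_j\Big)\le(1+\eta_1)|u|^2+\tfrac54\sum_j\operatorname{Var}f_j,\tag{4}$$

$$\operatorname{Var}(u^TBz+v^Tz)\le(1+\eta_1)\big(|u|^2+\tfrac\Lambda2|v|^2\big).\tag{5}$$

*Proof.* Duplication removes $t$, replaces $B$ by $\sqrt2B$, and replaces $u$ by $u/\sqrt2$. By (3), we may therefore assume that $t=0$, the $f_j$ are odd, the $\nu_j$ are as in Lemma A.2, and $|b_j|^2\le1/(100\Lambda^3)$. In this setting we must prove (4), and (5) with $\Lambda/4$ in place of $\Lambda/2$.

*Localization.* Put $\theta_j=b_j^T\xi$ and $K=\{\max_j|\theta_j|\le1/(10\Lambda)\}$. Then $\gamma(K)\ge1-2d\eta$. For $J\subseteq[d]$, let $\Phi_J=\prod_{j\in J}\phi_j(\theta_j)$ and $Y_J=\mathbb E[1_K\Phi_J]$. We have

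$$\mathbb E|\Phi_J|\le\mathbb E\prod_{j\in J}(|\phi_j^\circ|+\eta)\le\gamma(K)^{-2}\,\mathbb E\Big[1_K\prod_{j\in J}(\phi_j^\circ+\eta)\Big]\le(1+O(d\eta))Y_J.$$

For the middle inequality, expand the product and use $|\phi_j^\circ|\le\mathbb E_X|\cos X_j\theta_j|$, where the $X_j$ are independent with the conditioned laws. Apply Lemma A.1 to the vectors $X_jb_j$ and average over $X$.

Write $\Phi$ and $Y$ when $J=[d]$, and $\Phi_{-j}$ or $\Phi_{-ij}$ when indices are omitted. On $K$ every $\phi_j\ge0.99$. So $Y\ge e^{-d}$, and whenever $J$ omits at most two indices,

$$\mathbb E[1_{K^c}|\Phi_J|]=O(d\eta)\,Y.\tag{6}$$

If $\zeta$ is any standard normal function of $\xi$, splitting at $\zeta^2=4(d+\Lambda)$ also gives

$$\mathbb E[1_{K^c}(1+\zeta^2)|\Phi_J|]=O(M^2\eta)\,Y.\tag{7}$$

Since $e^{-|x|^2/2}=\mathbb Ee^{\mathrm i\xi^Tx}$, the normalizing constant of $\mu$ is $Z=\mathbb E\Phi=(1+O(d\eta))Y$.

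*Second moment.* Put $g_j=\mathbb E_{\nu_j}[f_j(X)\sin\theta_jX]$. Then $|g_j|\le\|f_j\|_1:=\mathbb E_{\nu_j}|f_j|$. Differentiating the Gaussian identity once and twice in direction $u$ gives

$$\mathbb E_\mu\Big(u^TBz+\sum_jf_j\Big)^2=\sum_j\mathbb E_\mu f_j^2+\frac{\mathbb EQ}{Z},$$

where

$$Q=\big(|u|^2-(u^T\xi)^2\big)\Phi+2u^T\xi\sum_jg_j\Phi_{-j}-\sum_{i\ne j}g_ig_j\Phi_{-ij}.$$

On $K$ we have $\Phi>0$, and

$$Q=\Phi\Big[|u|^2-\Big(u^T\xi-\sum_j\frac{g_j}{\phi_j}\Big)^2+\sum_j\frac{g_j^2}{\phi_j^2}\Big].$$

We discard the negative square. Off $K$, we bound each term by (7), writing $u^T\xi=|u|\zeta$. Let $\hat{\mathbb E}$ refer to the probability measure $1_K\Phi\,d\gamma/Y$. We obtain

$$\mathbb E_\mu\Big(u^TBz+\sum_jf_j\Big)^2\le|u|^2+\sum_j\Big(\mathbb E_\mu f_j^2+\hat{\mathbb E}\frac{g_j^2}{\phi_j^2}\Big)+O(M^3\eta)\Big(|u|^2+\sum_j\|f_j\|_1^2\Big).\tag{8}$$

*Linear functions.* Take $f_j(x)=v_jx$. Then $g_j=-v_j\phi_j'$ and $\|f_j\|_1^2\le\Lambda v_j^2$. By (6) and $|\phi_j''|\le\Lambda$,

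$$\mathbb E_\mu z_j^2=\mathbb E[-\phi_j''\Phi_{-j}]/Z=\hat{\mathbb E}[-\phi_j''/\phi_j]+O(M^2\eta).$$

The $j$th summand in (8) is thus $v_j^2\big(\hat{\mathbb E}[-(\ln\phi_j)'']+O(M^2\eta)\big)$. Lemma A.2 now gives (5).

*General odd functions.* The marginal of $z_j$ is

$$\mu_j(x)=\frac{\nu_j(x)}{Z}\,\mathbb E_\nu\exp\Big(-\tfrac12\Big|xb_j+\sum_{i\ne j}z_ib_i\Big|^2\Big).$$

The sum over $i\ne j$ has a symmetric law, and $\cosh\ge1$. So the expectation is at least $e^{-x^2|b_j|^2/2}\,\mathbb E\Phi_{-j}$. By (6), $\mathbb E\Phi_{-j}\ge Z/2$. Hence $\nu_j(x)\le2e^{x^2/\Lambda}\mu_j(x)$. Cauchy–Schwarz and Lemma A.2 give

$$\big(\mathbb E_{\nu_j}|Xf_j(X)|\big)^2\le2\Lambda\,\mathbb E_\mu f_j^2.$$

An odd function vanishes at 0, and all other points have $|x|\ge1/2$. Thus $\|f_j\|_1^2\le8\Lambda\,\mathbb E_\mu f_j^2$. On $K$, the bound $|\sin\theta x|\le|\theta x|$ gives $g_j^2/\phi_j^2\le\mathbb E_\mu f_j^2/\Lambda$. Substituting in (8) proves (4). ∎

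### A.3 Smoothed Boxes

**Lemma A.4.** *Take $B$ and $\nu_j$ as in Lemma A.3, and let $T$ be a box with nonempty interior on which $|t|^2\le M^9$. Under the law proportional to $\Pr[Bz+\xi\in T]\prod_j\nu_j(z_j)$,*

$$\operatorname{Var}\sum_jf_j\le\tfrac43\sum_j\operatorname{Var}f_j,\qquad\operatorname{Var}(v^Tz)\le(1+M^{-35})\tfrac\Lambda2|v|^2.$$

*Proof.* Give $(z,t)$ the law proportional to

$$1_T(t)\,e^{-\eta_1|t|^2}e^{-|Bz-t|^2/2}\prod_j\nu_j(z_j).$$

Its $z$-marginal is within a factor $e^{\pm\eta_1M^9}$ of the stated law, and so are all variances. The potential of its $t$-marginal has Hessian $H=(1+2\eta_1)I-\operatorname{Cov}(Bz\mid t)$, which is positive definite by (5).

Let $F$ be $\sum_jf_j$ or $v^Tz$. Correspondingly, let $\Sigma_t$ be $\frac54\sum_j\operatorname{Var}(f_j\mid t)$ or $(1+\eta_1)\frac\Lambda2|v|^2$. Put $g=\nabla_t\mathbb E[F\mid t]=\operatorname{Cov}(Bz,F\mid t)$. Lemma A.3 implies that, for every $u$,

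$$2u^Tg-u^THu\le\Sigma_t-\operatorname{Var}(F\mid t).$$

Take $u=H^{-1}g$. By Brascamp–Lieb,

$$\operatorname{Var}F\le\mathbb E\operatorname{Var}(F\mid t)+\mathbb E[g^TH^{-1}g]\le\mathbb E\Sigma_t.$$

Since $\mathbb E\operatorname{Var}(f_j\mid t)\le\operatorname{Var}f_j$, both claims follow. ∎

### A.4 The Logistic Loss

**Lemma A.5.** *Assume the hypotheses of Theorem 3.2, and suppose also that each $e^{-h_j}$ is $(1/\Lambda)$-concave. Under the law proportional to $\pi$,*

$$\operatorname{Var}\sum_jf_j\le\tfrac32\sum_j\operatorname{Var}f_j,\qquad\operatorname{Cov}(z)\preceq(1+M^{-30})\Lambda I.$$

*Proof.* Duplicate and condition on $S$. Put $o_i=|a_i^TS+s_i|\le2M^2$ and $\psi_o(x)=\ell(o+x)+\ell(o-x)$. Since $\psi_o-\psi_{-o}$ is constant, $D$ has weight

$$\exp\Big(-\sum_ic_i\psi_{o_i}(a_i^TD)\Big)\prod_j\nu_j(D_j),\tag{9}$$

where each $\nu_j$ is even and $(2/\Lambda)$-concave. Also $|a_i^TD|\le M^2$.

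*A mixture formula.* In this step $\pi$ is the usual constant. The Pólya–Gamma variable $\omega$ of [24] satisfies $\mathbb Ee^{-\omega y^2/2}=1/\cosh(y/2)$ and $\mathbb Ee^\omega<\infty$. Its density is

$$\varrho(\omega)=\sum_{l\ge0}(-1)^l\frac{2l+1}{\sqrt{2\pi\omega^3}}\,e^{-(2l+1)^2/(8\omega)}.$$

Put $d\Pi=\sqrt{\pi/(2\omega)}\,e^{1/(8\omega)}\varrho(\omega)\,d\omega$. Completing the square gives

$$\ell'(y)=\tfrac12\mathbb Ee^{y/2-\omega y^2/2}=\int\sqrt{\tfrac{\omega}{2\pi}}\;e^{-\frac\omega2\left(y-\frac1{2\omega}\right)^2}d\Pi(\omega).\tag{10}$$

For a standard normal $\zeta$, define the smoothed interval

$$\chi_{o,\omega}(x)=\Pr\Big[|\sqrt\omega\,x+\zeta|\le\sqrt\omega\,\big(o+\tfrac1{2\omega}\big)\Big].$$

Using $\ell'(y)=1-\ell'(-y)$ and (10),

$$\psi_o'(x)=\ell'(x-o)-\ell'(-x-o)=-\int\chi_{o,\omega}'(x)\,d\Pi(\omega).$$

Let $\Pi_0$ be the restriction of $\Pi$ to $\omega\ge M^{-3}$. Markov's inequality with $y=M^3/2$ gives $\Pr[\omega<M^{-3}]\le2e^{-M^3/8}$. So, for $|x|\le M^2$, replacing $\Pi$ by $\Pi_0$ changes the last integral by at most $e^{M^2/2-M^3/8}$.

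For $\omega\le1/2$, the terms of the series for $\varrho$ decrease in size, so $d\Pi\le d\omega/(2\omega^2)$ there. Thus $\Pi_0$ is finite, and

$$\int(e^\omega-1)\,d\Pi_0\le3\ln M+O(1)\le\Lambda.\tag{11}$$

Let $\mathcal P$ be a Poisson process of pairs $(i,\omega)$ with intensity $c_i\,d\Pi_0(\omega)$. Up to a constant and a factor $1\pm e^{-M}$, the exponential in (9) equals

$$\exp\Big(-\sum_ic_i\int\big(1-\chi_{o_i,\omega}(a_i^TD)\big)\,d\Pi_0\Big)=\mathbb E\prod_{(i,\omega)\in\mathcal P}\chi_{o_i,\omega}(a_i^TD).$$

Substituting the right side in (9) defines a joint law of $(D,\mathcal P)$. We work under this law.

*Good mixture components.* Call $\mathcal P$ good if $\sum_{\mathcal P}\omega\le2\beta\Lambda$. Given $D$, the process $\mathcal P$ is again Poisson, with its intensity multiplied by $\chi\le1$. By (11) and Markov's inequality,

$$\Pr[\mathcal P\text{ is not good}\mid D]\le e^{\beta\Lambda-2\beta\Lambda}\le e^{-\Lambda}\quad\text{for every }D.$$

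Hence $\mathbb EF^2\le(1-e^{-\Lambda})^{-1}\mathbb E[F^21_{\rm good}]$ for every $F=F(D)$.

Given a good $\mathcal P$, the law of $D$ is even and has the form in Lemma A.4, where $B$ has rows $\sqrt\omega\,a_i^T$. (If $\mathcal P$ is empty, take $B=0$.) By (2), the columns satisfy $|b_j|^2\le2\beta\Lambda\alpha^2\le1/(200\Lambda^3)$. Since $o_i+1/(2\omega)\le M^3$, the box satisfies $|t|^2\le2\beta\Lambda M^6\le M^9$.

Odd functions have conditional mean zero, so Lemma A.4 bounds their conditional second moments. Averaging over $\mathcal P$ and returning to (9), we get

$$\mathbb E\Big[\Big(\sum_j\tilde f_j\Big)^2\,\Big|\,S\Big]\le\tfrac32\sum_j\mathbb E[\tilde f_j^2\mid S],\qquad\mathbb E[(v^TD)^2\mid S]\le(1+M^{-30})\tfrac\Lambda2|v|^2.$$

Now apply (3). ∎

### A.5 Proof of Theorem 3.2

Write $\mathcal H(F)=\sum_j\mathbb E\operatorname{Var}(F\mid z_{-j})$.

*Concave weights.* We first show that $\operatorname{Var}F\le d\,\mathcal H(F)$ for the laws of Lemma A.5. This class is closed under fixing coordinates, so we induct on the number $d$ of free coordinates. The case $d=1$ is trivial.

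Put $f_j=\mathbb E[F\mid z_j]$. Then $\sum_j\operatorname{Var}f_j=\operatorname{Cov}(F,\sum_jf_j)$. Cauchy–Schwarz and Lemma A.5 give $\sum_j\operatorname{Var}f_j\le\frac32\operatorname{Var}F$. By the law of total variance and the induction hypothesis,

$$(d-\tfrac32)\operatorname{Var}F\le\sum_j\mathbb E\operatorname{Var}(F\mid z_j)\le(d-1)^2\,\mathcal H(F).$$

For $d\ge2$ we have $(d-1)^2\le d(d-\frac32)$, which completes the induction.

*General weights.* Give $(z,y)$, with $y\in\mathbb R^d$, the law proportional to

$$\pi(z)\exp\Big(-\frac{|z-y|^2}{2\Lambda}-\frac{|y|^2}{2M^3}\Big).$$

Given $y$, Lemma A.5 applies. The potential of the $y$-marginal therefore has Hessian

$$(M^{-3}+\Lambda^{-1})I-\Lambda^{-2}\operatorname{Cov}(z\mid y)\succeq\tfrac12M^{-3}I.$$

Moreover,

$$|\nabla_y\mathbb E[F\mid y]|^2=\Lambda^{-2}|\operatorname{Cov}(z,F\mid y)|^2\le\tfrac2\Lambda\operatorname{Var}(F\mid y).$$

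Brascamp–Lieb and the first part give

$$\operatorname{Var}F\le\Big(1+\frac{4M^3}\Lambda\Big)\mathbb E\operatorname{Var}(F\mid y)\le M^4\sum_j\mathbb E\operatorname{Var}(F\mid z_{-j},y)\le M^4\mathcal H(F).$$

For any probability weight, $\mathcal H\le\mathcal E_1$. Indeed, the coefficient of a pair in $\mathcal H$ is the product of its two masses divided by the mass of its coordinate line. So the $z$-marginal satisfies $\mathcal V\le M^4\mathcal E_1$.

That marginal is proportional to $\pi(z)e^{-|z|^2/(2M^3+2\Lambda)}$. The extra factor lies in $[e^{-1/2},1]$, because $|z|^2\le M^3$. Removing it costs a factor less than 2. ∎

## B Sparsity, Sampling and Counting

*Proof of Theorem 3.3.* Take $M=\max(N^3,M_0)$ and $P=2M^4$. In setting (a), set $C=1$ in the following formula. Since $\epsilon\le1$,

$$1\le\beta_{\max}=\frac{10m^2}{AC^2\ln^4N}.$$

For large $A$, Theorem 3.2 therefore applies with coefficient bound $2C/m$ and weight bound $2\beta_{\max}$. In particular $\mathcal V\le P\mathcal E_1$ on the full box $\Omega_p$, which proves case (a).

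*Exactly $k$ features.* In case (b), let $\Gamma$ be the slice $\|w\|_0=k$. If it is empty, then $\Omega_k=\Omega_p$. Otherwise, let $\mu\propto e^{-\beta L}$ on $\Gamma$, and draw $w,w'$ independently from $\mu$.

The sets $\operatorname{supp}w\setminus\operatorname{supp}w'$ and $\operatorname{supp}w'\setminus\operatorname{supp}w$ have the same size $q$. Choose a uniform perfect matching between them. A *configuration* consists of $w$, $w'$ and the matching, and has probability $\mu(w)\mu(w')/q!$. Its *blocks* are the matched pairs, together with the single common features on which $w$ and $w'$ differ.

Exchanging the entries of $w$ and $w'$ on a block gives another configuration with the same blocks and the same $q$. Let $\mathcal O$ be the class of configurations reachable by such exchanges and by changing intercepts. It is parametrized by one bit per block and the two intercepts.

Given $\mathcal O$, the weight is $e^{-\beta L(w)-\beta L(w')}$. All margins are affine in the parameters, with coefficients at most $2C/m$ and offsets at most $kC/m$. So Theorem 3.2 applies to each class.

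Given $\mathcal O$, the vectors $w$ and $w'$ have the same law. Therefore

$$\operatorname{Var}_\mu F=\tfrac12\mathbb E(F(w)-F(w'))^2\le2\,\mathbb E\operatorname{Var}(F(w)\mid\mathcal O)\le2P\sum_{\{\sigma,\tilde\sigma\}}\min(\Pr\sigma,\Pr\tilde\sigma)\,(F(w)-F(\tilde w))^2.$$

The sum is over configurations in a common class that differ in one parameter, and $w,\tilde w$ are their first vectors. These vectors differ in at most two coordinates.

For fixed $w\ne\tilde w$, each configuration with first vector $w$ has at most one neighbor with first vector $\tilde w$, and conversely. The total coefficient of this pair is thus at most $\min(\mu(w),\mu(\tilde w))$. This proves $\mathcal V\le2P\mathcal E_2$ on $\Gamma$.

*At most $k$ features.* Given $F$ on $\Omega_k$, extend it to $\bar F$ on $\Omega_p$ by assigning the value $\mathbb E_\mu F$ outside $\Omega_k$. A single-coordinate move that leaves $\Omega_k$ starts in $\Gamma$, and each point has at most $2pC$ such moves. Using the unnormalized weight $e^{-\beta L}$, with superscripts for domains,

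$$\mathcal V^{\Omega_k}(F)\le\mathcal V^{\Omega_p}(\bar F)\le P\big(\mathcal E_1^{\Omega_k}(F)+2pC\,\mathcal V^\Gamma(F)\big)\le P(1+4pCP)\,\mathcal E_2^{\Omega_k}(F).\qquad∎$$

*Proof of Theorem 3.1.* We have $0\le L\le N^3$ and $2|\Omega_k|\le N^{8k}$, and we may assume $\tau\le N^3$. Let $\mu_\beta=e^{-\beta L}/Z(\beta)$ on $\Omega_k$. By Theorem 3.3, the chain in Step 3 has gap $N^{-O(1)}$. Also $\ln(1/\min\mu_\beta)\le N^{O(1)}$. So we can sample $\mu_\beta$ with exponentially small error in polynomial time.

At a given $\beta$, Step 4 returns each $w\in\mathcal R$ with the same probability. Its total acceptance probability is

$$a(\beta)=|\mathcal R|\,e^{-\beta\tau}/Z(\beta).\tag{12}$$

If $\mu_0(\mathcal R)\ge1/2$, then $a(0)\ge1/2$. Otherwise, note that

$$\mu_{\beta_{\max}}(\mathcal R^c)\le|\Omega_k|e^{-\beta_{\max}\epsilon}\le1/2.$$

By continuity, some $\beta\le\beta_{\max}$ has $\mu_\beta(\mathcal R)=1/2$. Each point has $N^{O(1)}$ neighbors, and each point outside $\mathcal R$ has mass at most $e^{-\beta\tau}/Z(\beta)$. Theorem 3.3 applied to $1_{\mathcal R}$ gives

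$$\tfrac14\le N^{O(1)}\,|\mathcal R|\,e^{-\beta\tau}/Z(\beta)=N^{O(1)}a(\beta).$$

Since $|(\ln a)'|\le N^3$, some grid point also has $a\ge N^{-O(1)}$. The grid has polynomial size, so each round accepts with probability $N^{-O(1)}$. This proves the sampling claim.

For counting, we use the standard telescoping product [17]. Dynamic programming gives $Z(0)=|\Omega_k|$. The ratio of consecutive grid values of $Z$ is $\mathbb E_{\mu_\beta}e^{-L/N^3}\in[1/e,1]$, which we estimate by sampling. We also estimate every grid value of $a$ to sufficiently small inverse-polynomial additive error. Taking the grid point with the largest estimate and solving (12) gives $|\mathcal R|$. ∎

Suppose $L$ is instead computed by a fixed routine with error at most $N^{-2}$. Since $\beta_{\max}\le N^2$, the weights change by a factor of at most $e$. The same proof then applies to the sublevel set of the computed loss.

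## C Proofs of the Lower Bounds

We first embed a quadratic form in a logistic loss. Let $G$ have $r=4^t$ rows, adding zero rows if needed, and columns of $\ell_1$-norm at most 1. The matrix $H=(\mathbf 1\mathbf 1^T-2I_4)^{\otimes t}$ has entries $\pm1$, with $H^TH=rI$ and $H\mathbf 1=2^t\mathbf 1$.

Use each row of $HG$ twice as a feature vector, once with each label. Then $L-\ln2$ is the average of $\ln\cosh\big((HGw+w_0\mathbf 1)_i/2m\big)$, where $w$ now omits the intercept. We have $|\ln\cosh y-y^2/2|\le y^4/12$. So on any polynomially bounded box, a polynomially large $m$ gives

$$|8m^2(L-\ln2)-Q|\le\tfrac14,\qquad Q=|Gw+2^{-t}w_0\mathbf 1|^2.\tag{13}$$

*Proof of Theorem 4.1.* Positive 1-in-3 SAT is NP-complete [15]. It asks whether $E\sigma=\mathbf 1$ has a solution $\sigma\in\{0,1\}^v$, where $E$ is a 0-1 matrix with three ones per row. By adding unused variables, assume that $v$ is large and at least the number of rows.

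Put $q=v^4$. Use integer coefficients $s_u\in[0,q]$ and $z_{ul}\in[-q,q]$, for $u\le v$ and $l\le v^3$. Fix one more coefficient at $q$, and fix the intercept at 0. Thus $p=v^4+v+1$. Let

$$Q=\sum_{u,l}(z_{ul}-s_u/q)^2+\frac{|Es-q\mathbf 1|^2}{4v^2}.$$

The corresponding columns have $\ell_1$-norm at most 1, so (13) applies. The real point with all $s_u=q/3$ and $z_{ul}=1/3$ has $Q=0$. By (1), $L^*\le\ln2+O(p/m^2)$.

Put $\kappa=2\pi^2/\ln v$ and $Y=\sum_we^{-\kappa Q/2}$. Poisson summation gives

$$\vartheta(a):=\sum_{z\in\mathbb Z}e^{-\kappa(z-a)^2/2}=\sqrt{2\pi/\kappa}\,\Big(1+2\sum_{j\ge1}v^{-j^2}\cos2\pi ja\Big).$$

Hence $\vartheta(a)\le\vartheta(0)$ always, and $\vartheta(a)\le(1-\frac1{2v})\vartheta(0)$ on $[\frac16,\frac56]$. Let $Y_0=\vartheta(0)^{v^4}$, and let $\mathcal N(x)$ count the feasible vectors with $Q\le x$.

*Unsatisfiable instances.* For each $s$, either some $s_u/q$ lies in $[\frac16,\frac56]$, or some entry of $Es-q\mathbf 1$ has size at least $q/2$. In both cases $s$ contributes at most $e^{-v^2/2}Y_0$ to $Y$. There are $(q+1)^v$ choices of $s$, so $Y\le e^{-v^2/3}Y_0$. Thus

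$$e^{-\kappa x/2}\mathcal N(x+1)\le2e^{-v^2/3}Y_0\quad\text{for all }x.$$

*Satisfiable instances.* Taking $s=q\sigma$ shows $Y\ge Y_0/2$. Put $x_0=v^4/(4\kappa)=\Theta(p\ln p)$. Replacing $\kappa$ by $4\kappa$ multiplies $\vartheta(0)$ by $\frac12+o(1)$. Therefore

$$\sum_{Q\le x_0}e^{-\kappa Q/2}\le e^{3\kappa x_0/2}\sum_we^{-2\kappa Q}\le(q+1)^v\,(0.6\,e^{3/8})^{v^4}\,Y_0\le Y_0/4.$$

Also $Q\le2v^{12}$ everywhere. By pigeonhole, some integer $x\in[x_0,2v^{12}]$ has $e^{-\kappa x/2}\mathcal N(x)\ge Y_0/v^{13}$.

For each integer $x$ in this range, choose a rational $\tau$ with $|8m^2(\tau-\ln2)-x-\frac12|\le\frac14$. Then $\tau\ge L^*+c\,p\ln p/m^2$, and (13) gives $\mathcal N(x)\le|\mathcal R|\le\mathcal N(x+1)$. Approximating these polynomially many counts within a factor $e^{\sqrt p/10}$ separates the two cases. This would put NP in BPP, which implies NP = RP. ∎

*Proof of Theorem 4.2.* Petrank [23] shows that, for some $\delta_0>0$, the following is NP-hard. Given triples on $3k_0$ elements, distinguish the existence of a perfect matching from the case in which every matching has at most $(1-\delta_0)k_0$ triples.

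In the second case, any $k_0$ triples miss at least $\delta_0k_0$ elements. Indeed, if they miss $x$ elements, deleting at most $x$ of the triples leaves a matching.

Add new elements, each with its own singleton set, until there are $r=4^t\le12k_0$ elements. Put $k=k_0+(r-3k_0)$. In the first case, $k$ sets partition the elements. In the second, a choice of at most $k$ sets with $y\ge0$ triples beyond $k_0$ misses at least $\max(y,\delta_0k_0-3y)$ elements. So every choice misses at least $\delta_1k$ elements, where $\delta_1=\delta_0/40$.

Let $E$ be the element-set incidence matrix. Take $G=E/4$ and fix the intercept at $-C2^{t-2}$, so that $Q=|Ew-C\mathbf 1|^2/16$. In the first case $L^*=\ln2$. In the second, $Q\ge\delta_1kC^2/16$ throughout $\Omega_k$.

Choose a rational $\tau$ with $8m^2(\tau-\ln2)$ between $\delta_1kC^2/64$ and $\delta_1kC^2/32$. In the first case, the promise holds with $c=\delta_1/512$. By (13), for large $k$, any member of $\mathcal R$ has $Q<\delta_1kC^2/16$, which rules out the second case and can be checked exactly. An algorithm that finds a member would therefore give NP = RP. ∎

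## D Discussion of Limitations

The constants and exponents are large, and the theorems give no useful guarantee for a five-item score with a multiplier near 3. We report no experiments. In the sparse setting the tolerance is of order $b^2\ln^5N/k$, where $b=kC/m$ bounds the features' total contribution to the log-odds, so the result is informative when many items each contribute little. The multiplier is fixed, and the time is polynomial in the magnitudes of $m$ and the coefficient bounds. The lower bounds use real-valued features, a polynomially large multiplier and a fixed intercept. For boxes, the gap between $\ln N$ and $\ln^5N$ remains open.
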